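# Capacity Controls the Recovery of Smooth Chaotic Signals from Noisy Toeplitz Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a chaotic trajectory from one scalar observable that has been filtered with a Toeplitz symbol $T$ and corrupted by stationary noise of spectral density $S_N$. Given the whole filtered record, we bound the error in terms of $\mathrm{Cap}=\int\log(1+|T|^2/S_N)$ alone, uniformly over filters and noises.

For every ergodic measure of a $C^2$ diffeomorphism of a compact manifold and every Hölder observable, the part of the signal orthogonal to the zero-entropy factor is recovered with an error that vanishes as $\mathrm{Cap}\to\infty$. For Gibbs measures on mixing hyperbolic basic sets and observables that separate orbits, the state is recovered with mean square error $O((1+\mathrm{Cap})e^{-\mathrm{Cap}})$, and $O(\exp(-ce^{\mathrm{Cap}}))$ in Gaussian noise. Unfiltered observations in white noise show that these bounds are optimal, up to the factor $1+\mathrm{Cap}$ and the constant $c$. In the same hyperbolic setting, a band of relative width $w$ determines almost every orbit exactly under arbitrary noise of amplitude $e^{-C/w}$, and the order $1/w$ is optimal.

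## 1 Introduction

Frequency filtering is one of the most common operations on data from a dynamical system. For linear methods its cost is clear: whatever lies outside the pass band is lost. The frequencies of a deterministic system, however, are coupled by the dynamics. One may therefore ask whether the discarded part can be recovered, and whether recovery survives noise.

Kostic, Lounici and Pontil (2026) build spectral estimators from transforms $T(A)$ of the Koopman operator $A$, where $T$ is a Toeplitz symbol. For chaotic systems they use such transforms to extract frequency-localized features. They leave open how to characterize these features, how to choose the symbol, and how to treat noisy and partial observations. We address these questions for the task of recovering the trajectory from

$$Z_t=T(A)f(X_t)+N_t,\qquad t\in\mathbb Z, \tag{1}$$

where $f$ is a scalar observable and $N$ is stationary noise.

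Earlier work on deterministic systems mostly treats filtering and noise separately. Delay embeddings (Takens, 1981) generically survive finite filters (Sauer et al., 1991; Broomhead et al., 1992), but these results give no stability that is uniform in the filter. For unfiltered hyperbolic orbits, small bounded noise can be removed, whereas white Gaussian noise cannot (Lalley, 1999; Lalley and Nobel, 2006). Koltai and Kunde (2023) relate linear prediction of observables to Szegő's theorem.

Closer to our question are results on finite alphabets. A finite-valued stationary process with a spectral gap is periodic (Borichev et al., 2017). A nonzero polynomial with bounded integer coefficients has maximum at least $e^{-C/w}$ on an arc of length $w$ (Borwein and Erdélyi, 1997). Decision-feedback equalization turns a linear channel into a scalar one of the same information rate, provided the past symbols are known (Cioffi et al., 1995). We borrow this last idea. In our setting, however, the signal can take a continuum of values, each value depends on infinitely many future symbols, and no correct past is available.

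We show that the recovery error is controlled by

$$\mathrm{Cap}=\int_{\mathbb T}\log\Big(1+\frac{|T|^2}{S_N}\Big)\,dm, \tag{2}$$

with constants independent of the position, width and shape of the pass band and of the colour of the noise. Table 1 lists the results and their hypotheses. Put briefly, **an orbit-separating signal of a mixing hyperbolic system is an error-correcting code for all Toeplitz channels at once**.

The proof has three steps. First, if two orbits explain the same data, the difference of their signals is predictable from a coarse record of their joint past. This follows from an inversion lemma that is uniform over unit lower triangular Toeplitz matrices. Second, an entropy identity shows that the second orbit cannot anticipate the first. Third, a predictable difference is incompatible with the randomness of the first orbit unless it is almost zero.

Section 2 fixes the setting and Section 3 develops the tools. Section 4 treats general smooth systems. Section 5 gives the rates, the exact recovery theorem and the lower bounds for hyperbolic systems.

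## 2 Filtered observations of chaotic dynamical systems

Let $\Phi$ be a $C^2$ diffeomorphism of a compact Riemannian manifold with distance $d$. Let $\pi$ be an ergodic invariant probability measure with entropy $h_\pi$, and put $X_t=\Phi^tX_0$ with $X_0\sim\pi$. The observable $f$ is real and Hölder continuous, normalized so that $|f|\le1$.

**Symbols and capacity.** We write $A$ for the unitary time shift of a stationary process. On functions of the state it is the Koopman operator. Let $m$ be normalized Lebesgue measure on the unit circle $\mathbb T$. The spectral measure $\sigma_u$ of a stationary process $u$ is defined by $\mathbb E|G(A)u_0|^2=\int|G|^2d\sigma_u$, and $S_u$ is the density of its absolutely continuous part.

A *channel* consists of a bounded Borel symbol $T$ with $T(\bar z)=\overline{T(z)}$, and a real square-integrable process $N$ that is jointly stationary with $X$. The noise may depend on $X$. We call (2), with the convention $0/0=0$, the *capacity* of the channel. It is twice the information rate of the corresponding Gaussian channel for a white input of unit power. The state recovery error is

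$$\mathrm{mse}=\inf\big\{\mathbb E\,d(X_0,\widehat X)^2:\ \widehat X\text{ is a measurable function of }(Z_t)_{t\in\mathbb Z}\big\}.$$

*Example 2.1 (Ideal band).* Let $T$ be the indicator of a symmetric set of measure $w$, and add white noise of variance $\delta^2$ before or after filtering. Then $\mathrm{Cap}=w\log(1+\delta^{-2})$. If the noise is independent of $X$, every linear estimate of $f(X_0)$ has mean square error at least $\sigma_f(\{T=0\})$, however large the capacity is.

A *monic causal filter* is a complex sequence $\psi\in\ell^1(\mathbb N_0)$ with $\psi_0=1$. We put $\Psi(z)=\sum_k\psi_kz^k$ and $(\psi*u)_t=\sum_k\psi_ku_{t-k}$. The Szegő–Kolmogorov formula (Grenander and Szegő, 1958) states that, for a finite positive measure $\nu$ with absolutely continuous density $\nu'$,

$$\inf\Big\{\int|\Psi|^2d\nu:\ \Psi\text{ a polynomial},\ \Psi(0)=1\Big\}=\exp\int\log\nu'\,dm. \tag{3}$$

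Real coefficients suffice when $\nu$ is symmetric under conjugation.

We often estimate a variable by a conditionally independent copy given a $\sigma$-algebra $\mathcal F$. Such a copy is a function of $\mathcal F$ and of an independent uniform variable. Freezing the latter at a suitable value gives an $\mathcal F$-measurable estimator with no larger expected loss.

**Entropy.** For jointly stationary countable-valued processes $a,b$ with $H(a_0),H(b_0)<\infty$, the entropy rates satisfy Pinsker's formula

$$h(a,b)=h(a)+H(b_0\mid b_{<0},a_{\mathbb Z}). \tag{4}$$

The Pinsker algebra $\Pi$ is the largest zero-entropy factor of the system. If $a$ generates the system, then $\Pi=\bigcap_n\sigma(a_{<-n})$. Both facts are in Rokhlin (1967). We split

$$f=f^r+f^c,\qquad f^r=\mathbb E[f\mid\Pi],$$

and call $f^c$ the *chaotic part*. For a K-system, $f^r$ is just the mean of $f$.

**Lemma 2.2.** *Suppose $h_\pi>0$. There are a generating process $a_t=a(X_t)$ with $H(a_0)<\infty$, a number $\theta\in(0,1)$, an almost everywhere finite function $B$, and $\sigma(a_{<0})$-measurable variables $g_j$ such that*

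$$|f(X_j)-g_j|\le B(X_0)\,\theta^{|j|}\qquad\text{for all }j<0.$$

*Proof.* Ledrappier and Young (1985, Lemma 3.1.1 and Corollary 5.3) give a measurable partition $\mathcal P$ whose atoms lie in unstable manifolds, such that $\Phi^{-n}\mathcal P$ increases to the partition into points and $H(\mathcal P\mid\Phi\mathcal P)=h_\pi$. Thus $\Phi^{-1}$ induces an aperiodic endomorphism on the atoms. Its entropy is finite and equals the conditional entropy of a point given its image.

Every such endomorphism has a one-sided generator of finite entropy (Rokhlin, 1967, §10). We index it so that $\sigma(\mathcal P)=\sigma(a_{<0})$. Choose a point $\widetilde X$ in the atom of $X_0$, as a measurable function of that atom, and put $g_j=f(\Phi^j\widetilde X)$. Points on one unstable manifold converge in backward time at any exponential rate below the least positive Lyapunov exponent (Ruelle, 1979). Hölder continuity of $f$ gives the bound. ∎

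**Hyperbolic systems.** Our rates require the following assumption.

> **(H)** The measure $\pi$ is the equilibrium state of a Hölder potential on an infinite, topologically mixing, locally maximal hyperbolic set $\Lambda$. The observable *separates orbits*: if $x,y\in\Lambda$ and $f(\Phi^tx)=f(\Phi^ty)$ for all $t\in\mathbb Z$, then $x=y$.

*Example 2.3.* Assumption (H) holds for the SRB measure of a mixing Anosov diffeomorphism, or of a nontrivial mixing Axiom A attractor, whenever some delay map of $f$ is injective.

Under (H) we use these standard facts (Bowen, 1975).

- **(H1)** The set $\Lambda$ is a Hölder factor of a mixing subshift of finite type. The point $X_0$ almost surely has a unique code $a$, which is a stationary Gibbs process. Moreover $h_\pi>0$, and the correlations of $f$ decay exponentially.
- **(H2)** For each admissible word $W$ of length $2\ell+1$ there is $c_W>0$ with $\mathbb P(a_{[n-\ell,n+\ell]}=W\mid a_{<0})\ge c_W$ for all large $n$. Given the symbols outside a finite interval, each admissible filling has positive probability.
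- **(H3)** There are $\epsilon_0,C>0$ and $\theta\in(0,1)$ such that $d(x,y)+|f(x)-f(y)|\le C\theta^n$ whenever $x,y\in\Lambda$ have codes that agree on $[-n,n]$, or orbits that stay within $\epsilon_0$ of each other on $[-n,n]$.

| Dynamics | Filter and noise | Recovery error | Theorem |
|---|---|---|---|
| $C^2$, ergodic | any channel | tends to $0$ for $f^c$ as $\mathrm{Cap}\to\infty$ | 4.1 |
| (H) | any channel | $C(1+\mathrm{Cap})e^{-\mathrm{Cap}}$ | 5.2 |
| (H) | any filter, Gaussian noise | $C\exp(-ce^{\mathrm{Cap}})$ | 5.2 |
| (H) | summable filter equal to $1$ on an arc of measure $w$, noise at most $e^{-C/w}$ | zero | 5.3 |

*Table 1: Upper bounds on the recovery error. Lower bounds are in Theorem 5.4.*

## 3 Uniform inversion of causal Toeplitz filters

We first express large capacity as a property of two competing orbits. Let $(Y,N')$ be a conditionally independent copy of $(X,N)$ given $Z$. The joint process is stationary. Put

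$$D_t=f(Y_t)-f(X_t),\qquad\text{so that}\qquad T(A)D=N-N'. \tag{5}$$

**Lemma 3.1.** *For every $v>2e^{-\mathrm{Cap}}$ there is a real monic causal filter with*

$$(\psi*D)_0=G-G'+G'',\qquad \mathbb EG^2\le v,\qquad\mathbb E(G'')^2\le v\,\mathbb ED_0^2.$$

*Here $G$ lies in the closed linear span of $N$, and $G'$ is the same function of $N'$. In particular $\mathbb E(\psi*D)_0^2\le16v$.*

*Proof.* We may assume $\mathbb ED_0^2>0$. Set $q=1$ where $T=0$, and also on a symmetric null set carrying the singular part of $\sigma_N$. Elsewhere set $q=S_N/(S_N+|T|^2)$. Let $F=(1-q)/T$, with $F=0$ where $T=0$. Then

$$\int\log q\,dm=-\mathrm{Cap},\qquad |F|^2\sigma_N\le q\,m.$$

Hence $F(A)N$ is defined in $L^2$, and (5) gives

$$D=F(A)N-F(A)N'+q(A)D.$$

The measure $\nu=q\,m+q^2\sigma_D/\mathbb ED_0^2$ has density at most $q(1+S_D/\mathbb ED_0^2)$. Jensen's inequality gives $\exp\int\log\nu'\,dm\le2e^{-\mathrm{Cap}}$. By (3), some real polynomial with $\Psi(0)=1$ satisfies $\int|\Psi|^2d\nu\le v$. Apply this filter to the three terms above. The last claim follows from $|D_0|\le2$. ∎

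The filter just obtained may have arbitrarily large degree and coefficients. The next lemma is insensitive to both.

**Lemma 3.2.** *For $\theta\in(0,1)$, $B,\eta>0$ and $R\in\mathbb N$, there is $\kappa>0$ with the following property. Suppose $|\Delta_j|\le B\min(1,\theta^{-j})$ for all $j\in\mathbb Z$, and some monic causal filter satisfies*

$$|(\psi*\Delta)_j|\le2\kappa(1+|j|)\qquad\text{for all }j\in\mathbb Z.$$

*Then $|\Delta_j|\le\eta$ for $|j|\le R$.*

*Proof.* Otherwise there are counterexamples $\Delta^n,\psi^n$ with $\kappa_n\to0$. Along a subsequence, $\Delta^n$ converges coordinatewise to some $\Delta\ne0$. The Laurent series $\Delta^n(z)=\sum_j\Delta^n_jz^j$ then converge to $\Delta(z)$ locally uniformly on $\theta<|z|<1$.

Fix $\theta<\rho<r<1$. Let $M_n$ be the maximum of $|\Psi^n|$ on $|z|=r$, attained at $z_n$. By the maximum principle, $M_n\ge1$ and $|\Psi^n|\le M_n$ on $|z|=\rho$. Cauchy's estimate on the smaller circle gives

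$$|(\psi^n*\Delta^n)_j|\le KM_n\rho^{-j},$$

where $K$ depends only on $B,\theta,\rho$. Evaluate $\Psi^n\Delta^n$ at $z_n$, using this bound for $j<-J$ and the hypothesis for $j\ge-J$. Dividing by $M_n$ gives

$$|\Delta^n(z_n)|\le2\kappa_n\sum_{j\ge-J}(1+|j|)r^j+K\sum_{j>J}(\rho/r)^j.$$

Letting $n\to\infty$ and then $J\to\infty$ shows that $\Delta^n(z_n)\to0$. Thus $\Delta(z)$ has a zero on every circle $|z|=r$ with $\theta<r<1$. An analytic function with uncountably many zeros vanishes identically, which is a contradiction. ∎

**Corollary 3.3.** *Let $D$ be stationary with $|D_t|\le2$, and let $D'$ be a conditionally independent copy given $\mathcal F$. Take $B\ge4$ and $\kappa$ as in Lemma 3.2, and let $\xi=\psi*D$ for a monic causal filter $\psi$. There are $\mathcal F$-measurable $\widehat D_j\in[-2,2]$ with*

$$\mathbb P\Big(\max_{|j|\le R}|D_j-\widehat D_j|>\eta\Big)\le\mathbb P\Big(\sup_{j<0}\frac{|D_j-D_j'|}{\theta^{|j|}}>B\Big)+\frac4\kappa\,\mathbb E\big[|\xi_0|;\,|\xi_0|>\kappa\big]. \tag{6}$$

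*Proof.* By stationarity,

$$\sum_{j\in\mathbb Z}\mathbb P\big(|\xi_j|>\kappa(1+|j|)\big)\le\frac2\kappa\,\mathbb E\big[|\xi_0|;\,|\xi_0|>\kappa\big],$$

and the same holds for $\psi*D'$. Lemma 3.2, applied to $D-D'$, gives (6) with $D'$ in place of $\widehat D$. Now freeze the randomization in $D'$. ∎

The last tool, a consequence of Pinsker's formula, bounds what the past of one process reveals about the future of another.

**Lemma 3.4.** *Let $a,b$ be as in (4). For $k\in\mathbb Z$ put*

$$\iota_k=H(b_0\mid b_{<0},a_{\le k})-H(b_0\mid b_{<0},a_{\mathbb Z}).$$

*Then $I(a_{[k,k+n]};b_{<0}\mid a_{<k})\le(n+1)\iota_k$ for all $n\ge0$.*

*Proof.* The process $(a_{t+k},b_t)_t$ has entropy rate $h(a,b)$, so

$$h(a,b)=H(a_k\mid a_{<k},b_{<0})+H(b_0\mid a_{\le k},b_{<0}).$$

Comparison with (4) gives $I(a_k;b_{<0}\mid a_{<k})=\iota_k$. For $j\ge0$, stationarity then yields

$$I(a_{k+j};b_{<0}\mid a_{<k+j})\le I(a_{k+j};b_{<j}\mid a_{<k+j})=\iota_k.$$

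Sum over $0\le j\le n$. ∎

## 4 Capacity based recovery for smooth systems

The following result needs neither hyperbolicity nor a genericity assumption on $f$. In particular, it applies to sampled flows.

**Theorem 4.1.** *Let $\pi$ be an ergodic measure of a $C^2$ diffeomorphism of a compact manifold, and let $f$ be Hölder with $|f|\le1$. Then, with the supremum taken over all channels,*

$$\lim_{K\to\infty}\ \sup_{\mathrm{Cap}\ge K}\ \mathbb E\big|f^c(X_0)-\mathbb E[f^c(X_0)\mid Z]\big|^2=0.$$

*Proof.* If $h_\pi=0$, then $f^c=0$. Otherwise let $a$ and $b$ be the processes of Lemma 2.2 for $X$ and $Y$.

*Step 1: reduction to a correlation bound.* Let $b'$ be a finite-valued quantization of $f^r(Y_t)$. It has zero entropy, so $\iota_k=0$ for the pair $(a,b')$ and every $k$. By Lemma 3.4, $a$ and $b'_{<0}$ are conditionally independent given $a_{<k}$. Letting $k\to-\infty$ and using $\mathbb E[f^c\mid\Pi]=0$ gives $\mathbb E[f^c(X_{-1})b'_{-1}]=0$. Hence $f^c(X_0)\perp f^r(Y_0)$, and likewise with $X,Y$ exchanged.

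The error in the theorem therefore equals

$$\tfrac12\,\mathbb E|f^c(Y_0)-f^c(X_0)|^2=\tfrac12\,\mathbb E\big[D_0\big(f^c(Y_0)-f^c(X_0)\big)\big].$$

By symmetry and Lemma 3.1, it suffices to prove the following claim. For each $\epsilon>0$ there is $v_0>0$ such that, for every stationary coupling of $\pi$ with itself and every monic causal filter,

$$\mathbb E|(\psi*D)_0|^2\le v_0\quad\Longrightarrow\quad|\mathbb E[D_0f^c(X_0)]|\le24\epsilon.$$

Let $\mathcal A=\sigma(f(Y_t):t\in\mathbb Z)$. Resampling $Y$ given $\mathcal A$ preserves stationarity and the law of $(X,D)$. We may thus assume that $X$ and $Y$ are conditionally independent given $\mathcal A$. It follows that

$$H(b_0\mid b_{<0},a_{\mathbb Z})\ge H(b_0\mid b_{<0},\mathcal A). \tag{7}$$

*Step 2: constants.* The following choices depend only on $\Phi,\pi,f,\epsilon$.

1. Choose $n\ge\ell$ so that $u_0=\mathbb E[f^c(X_0)\mid a_{[-\ell,\ell]}]$ is within $\epsilon$ of $f^c(X_0)$ in $L^1$, and $\|\mathbb E[f^c(X_0)\mid a_{<-n}]\|_1\le\epsilon$. Put $\tau=\epsilon^2/(n+\ell+1)$.
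2. Choose $r$ and a finite quantization $Q$ of $(f(Y_j))_{|j|\le r}$, with cut points of probability zero, such that $H(b_0\mid b_{<0},Q)\le H(b_0\mid b_{<0},\mathcal A)+\tau$.
3. By Fano's inequality, choose $\eta\in(0,\epsilon]$ so that $H(Q\mid\mathcal G)\le\tau$ whenever $(f(Y_j))_{|j|\le r}$ can be estimated from $\mathcal G$ within $2\eta$ with probability at least $1-2\eta$.
4. Choose $k\ge0$ so that $(f(X_j))_{|j|\le r}$ can be estimated from $a_{\le k}$ within $\eta$ with probability at least $1-\eta$.

*Step 3: prediction.* Apply Corollary 3.3 with $\mathcal F=\sigma(a_{<0},b_{<0})$ and $R=\max(r,k+n)$. By Lemma 2.2, the supremum in (6) is at most a sum of four variables, each distributed as $B(X_0)$. For a large threshold, independent of the coupling, the first term of (6) is at most $\eta/2$. This fixes $\kappa$. The second term is at most $4v_0/\kappa^2$, which is at most $\eta/2$ for small $v_0$.

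Thus $\widehat D$ estimates $(D_j)_{|j|\le R}$ within $\eta$ with probability at least $1-\eta$.

*Step 4: no anticipation.* Since $f(Y_j)=f(X_j)+D_j$, choices 3 and 4 give $H(Q\mid a_{\le k},b_{<0})\le\tau$. Choice 2 and (7) then give $\iota_k\le2\tau$. By Lemma 3.4,

$$I(a_{[k,k+n+\ell]};b_{<0}\mid a_{<k})\le2\epsilon^2.$$

Put $t=k+n$, and let $u_t$ be the time shift of $u_0$. Since $|u_t|\le2$, Pinsker's inequality yields

$$\big\|\mathbb E[u_t\mid a_{<k},b_{<0}]-\mathbb E[u_t\mid a_{<k}]\big\|_1\le4\epsilon.$$

By choice 1, $\|\mathbb E[f^c(X_t)\mid a_{<k},b_{<0}]\|_1\le7\epsilon$. Hence $|\mathbb E[\widehat D_tf^c(X_t)]|\le14\epsilon$. Finally $\|D_t-\widehat D_t\|_1\le5\epsilon$ and $|f^c|\le2$, which proves the claim. ∎

## 5 Sharp recovery rates on hyperbolic sets

Throughout this section we assume (H). Constants $c,C$ depend only on $\Phi,\pi,f$. Put $\phi(u)=u\log(e+1/u)$, with $\phi(0)=0$. This function is increasing and subadditive.

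All the upper bounds follow from one inequality, in which the competing orbit may have any stationary law.

**Theorem 5.1.** *Under (H) there are $\kappa,C>0$ with the following property. Let $(X,Y)$ be any stationary pair of orbits in $\Lambda$ with $X_0\sim\pi$. Let $D_t=f(Y_t)-f(X_t)$, and let $\xi=\psi*D$ for any monic causal filter. Then*

$$\mathbb E\big[d(X_0,Y_0)^2+D_0^2\big]\le C\,\phi\Big(\mathbb E\big[|\xi_0|;\,|\xi_0|>\kappa\big]\Big). \tag{8}$$

*Proof.* Put $\epsilon_1=\epsilon_0/5$ and $p=\mathbb P(d(X_0,Y_0)>\epsilon_1/2)$. Applying (H3) up to the nearest time of separation gives

$$d(X_0,Y_0)^2+D_0^2\le C\sum_t\theta^{2|t|}\,\mathbf 1\{d(X_t,Y_t)>\epsilon_0\}.$$

So the left side of (8) is at most $Cp$, and it remains to bound $p$.

*Step 1: a randomized record of the second orbit.* Take a finite continuous partition of unity $(\varphi_i)$ on $\Lambda\times\Lambda$, equipped with the maximum metric. Choose it so that one member $\varphi_*$ equals $1$ where $d(x,y)\le\epsilon_1$ and vanishes where $d(x,y)\ge2\epsilon_1$, while all others have support of diameter at most $\epsilon_1$. Given $(X,Y)$, draw independent symbols $b_t$ with probabilities $\varphi_i(X_t,Y_t)$. Let $a$ be the code of $X$, and put $\mathcal F=\sigma(a_{<0},b_{<0})$.

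Suppose $(X',Y')$ has the same $a_{<0}$ and $b_{<0}$. For $t<0$,

$$d(X_t,X_t')\le C\theta^{|t|},\qquad d(Y_t,Y_t')\le4\epsilon_1+C\theta^{|t|}.$$

The second bound is at most $\epsilon_0$ before some fixed time. Hence (H3) gives $|D_j-D'_j|\le B\theta^{|j|}$ for $j<0$, with a deterministic $B\ge4$. The first term of (6) therefore vanishes.

*Step 2: a predictable difference must be small.* By compactness and orbit separation, there are $r,\eta$ such that

$$\max_{|j|\le r}|f(\Phi^jx)-f(\Phi^jy)|\le3\eta\quad\Longrightarrow\quad d(x,y)\le\epsilon_1/2. \tag{9}$$

Thus $p\le(2r+1)\,\mathbb P(|D_0|>3\eta)$. Choose admissible words $W^+$ and $W^-$ of length $2\ell+1$ that force $f\ge\max_\Lambda f-\eta$ and $f\le\min_\Lambda f+\eta$, respectively. Fix $n\ge\ell$ and $c_0>0$ for which (H2) holds for both words.

Let $k\ge0$ and $t=k+n$. Suppose that an $\mathcal F$-measurable $\widehat D_t$ satisfies $\mathbb P(|D_t-\widehat D_t|>\eta)\le\beta$. We claim that

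$$p\le C_1(\beta+\iota_k), \tag{10}$$

where $C_1$ does not depend on $k$.

Let $V=\{a_{[t-\ell,t+\ell]}=W^+\}$ and $U=\{\widehat D_t>2\eta\}$. On $V$ we have $D_t\le\eta$, so $\mathbb P(U\cap V)\le\beta$. Put

$$q=\mathbb P(V\mid a_{<k})\ge c_0,\qquad q'=\mathbb P(V\mid a_{<k},b_{<0}).$$

Pinsker's inequality and Lemma 3.4 give $2\mathbb E(q-q')^2\le(n+\ell+1)\iota_k$. Since $U\in\sigma(a_{<k},b_{<0})$,

$$\mathbb P(U)\le\mathbb P(q'<c_0/2)+\frac2{c_0}\mathbb P(U\cap V)\le\frac{2(n+\ell+1)}{c_0^2}\,\iota_k+\frac{2\beta}{c_0}.$$

The word $W^-$ gives the same bound for $\mathbb P(\widehat D_t<-2\eta)$. As $\mathbb P(|D_t|>3\eta)\le\mathbb P(|\widehat D_t|>2\eta)+\beta$, this proves (10).

*Step 3: the remaining constants.* Put $\tau=1/(2C_1)$. By uniform continuity of the $\varphi_i$ and of entropy, there is $\epsilon_2\in(0,\epsilon_1/4]$ with the following property. If a random pair is confined to a set of diameter at most $\epsilon_2$, its mutual information with a symbol drawn from $(\varphi_i)$ at that pair is at most $\tau$.

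Choose $r'$ and $\eta'\le\eta$ so that (9) holds with $r',\eta',\epsilon_2$ in place of $r,\eta,\epsilon_1/2$. Choose $k\ge0$ so that $a_{\le k}$ confines $X_0$ to a set of diameter at most $\epsilon_2$, and each $f(X_j)$, $|j|\le r'$, to an interval of length $\eta'$.

Apply Corollary 3.3 with accuracy $\eta'$ and $R=\max(r',k+n)$. This fixes $\kappa$, and the event $\mathcal E=\{\max_{|j|\le R}|D_j-\widehat D_j|\le\eta'\}$ satisfies

$$\beta:=\mathbb P(\mathcal E^c)\le\frac4\kappa\,\mathbb E\big[|\xi_0|;\,|\xi_0|>\kappa\big]. \tag{11}$$

*Step 4: no anticipation.* Let $\mathcal G=\sigma(a_{\le k},b_{<0})$. The code $a$ is a function of $X_0$, and $\mathcal E$ is determined by $(X_0,Y_0)$ and $\mathcal G$. Therefore

$$\iota_k\le I(b_0;X_0,Y_0\mid\mathcal G)\le H(\mathbf 1_{\mathcal E})+I(b_0;X_0,Y_0\mid\mathcal G,\mathbf 1_{\mathcal E}).$$

The first term is at most $2\phi(\beta)$. The event $\mathcal E^c$ contributes at most $C\beta$ to the second, because $b_0$ takes finitely many values.

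Given $\mathcal G$ and $\mathcal E$, each $f(Y_j)=f(X_j)+D_j$, $|j|\le r'$, lies in an interval of length $3\eta'$. Hence $(X_0,Y_0)$ lies in a set of diameter at most $\epsilon_2$. There are two cases.

- The set contains a pair at distance at most $\epsilon_1/2$. Then all its pairs are at distance at most $\epsilon_1$, so $b_0=*$ and the conditional information is zero.
- The set contains no such pair. Then the conditional information is at most $\tau$, and this case has probability at most $p$.

Thus $\iota_k\le C\phi(\beta)+\tau p$. Substituting in (10) gives $p\le C\phi(\beta)+p/2$. Together with (11), this proves (8). ∎

**Arbitrary channels.** Combining Theorem 5.1 with Lemma 3.1 gives the rates.

**Theorem 5.2.** *Under (H), every channel satisfies*

$$\mathrm{mse}\le C(1+\mathrm{Cap})\,e^{-\mathrm{Cap}}.$$

*If $N$ is a centered Gaussian process, then*

$$\mathrm{mse}\le C\exp\big(-c\,e^{\mathrm{Cap}}\big).$$

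*Both bounds are read as $0$ when $\mathrm{Cap}=\infty$.*

*Proof.* Take $Y$ as in (5), and let $M$ be the left side of (8). Then $\mathrm{mse}\le M$. Use Lemma 3.1 with $v=3e^{-\mathrm{Cap}}$, or with $v\downarrow0$ if the capacity is infinite. By enlarging $C$, we may assume that $v$ is small.

The argument of $\phi$ in (8) is at most $\mathbb E\xi_0^2/\kappa\le16v/\kappa$. This proves the first bound.

In the Gaussian case, $G$ and $G'$ are centered Gaussian variables of variance at most $v$. Since $|\xi_0|\le3\max(|G|,|G'|,|G''|)$,

$$\mathbb E\big[|\xi_0|;\,|\xi_0|>\kappa\big]\le Ce^{-c/v}+CvM.$$

Hence $M\le C\phi(e^{-c/v})+C\phi(vM)$. If the first term is the larger, the claim follows. Otherwise $M>0$ and $1\le2Cv\log(e+1/(vM))$, which gives $M\le C'e^{-c'/v}$. ∎

**Band-pass filters.** When the symbol can be inverted on an arc, small bounded noise can be removed completely. Write $\|\cdot\|_{\ell^1}$ for the sum of the absolute values of the Fourier coefficients.

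**Theorem 5.3.** *Assume (H). Let $T$ and $T^\sharp$ have summable coefficients, with $T^\sharp T=1$ on an arc of measure $w\in(0,1]$. Put $g=T(A)f$. For a suitable $C$, the number $\delta_0=e^{-C/w}/\|T^\sharp\|_{\ell^1}$ has the following properties.*

*(i) For $\pi$-almost every $x$ and every $y\in\Lambda\setminus\{x\}$,*

$$\sup_t|g(\Phi^tx)-g(\Phi^ty)|>3\delta_0.$$

*Thus $x$ is determined exactly under every noise sequence with $\sup_t|N_t|\le\delta_0$.*

*(ii) In white Gaussian noise of variance $\delta^2$, $\ \mathrm{mse}\le C\exp(-\delta_0^2/\delta^2)$.*

By Wiener's lemma, every nonzero symbol with summable coefficients admits such a $T^\sharp$ on some arc. If $T=1$ on the arc, one can take $T^\sharp=1$.

*Proof.* Inequality (8) remains true if $\kappa$ is decreased. We decrease it so that Lemma 3.2 also applies with $R=r$ and $\eta$ from (9), and with a bound $B$ supplied by (H3) for orbits that are $\epsilon_0$-close at all negative times.

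*Step 1: the filter.* We use a Carleman-type quenching function. Write $z=e^{i\omega}$ with $|\omega|\le\pi$. By rescaling fixed smooth bumps, choose $u\ge0$ with mean $L$, supported in $|\omega|\le w$, and choose $\chi$ equal to $1$ on $|\omega|\le2w$, supported in $|\omega|\le3w$. Put

$$\Psi(z)=(1-z)^2\exp\Big(-L+\int\frac{s+z}{s-z}\,u(s)\,dm(s)\Big).$$

This function is analytic in the disc and smooth up to the boundary, and $\Psi(0)=1$.

For $|\omega|\ge2w$, the integral is purely imaginary and its derivative is $O(L/\omega^2)$. The factor $(1-z)^2$ absorbs both this derivative and that of $\chi$, so

$$\|(1-\chi)\Psi\|_{\ell^1}\le C\|(1-\chi)\Psi\|_{C^1}\le C(1+L)e^{-L}.$$

Fix $L$, independently of $w$, so that this is at most $\kappa/4$. On the whole circle the integral has real part $O(1/w)$, and its derivative is bounded by a power of $1/w$. Hence $\|\chi\Psi\|_{\ell^1}\le e^{C_2/w}$.

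Let $\zeta$ be the centre of the given arc. Compose $\Psi$ and $\chi$ with $z\mapsto\zeta\bar z$, keeping the same names. The norms are unchanged, and $\Psi(A)$ is now a monic causal filter. Since $T^\sharp T=1$ on the support of $\chi$, the process $\xi=\Psi(A)D$ satisfies

$$|\xi_t|\le|P(A)T(A)D_t|+\kappa/2,\qquad P=\chi\Psi T^\sharp,\qquad\|P\|_{\ell^1}\le e^{C_2/w}\|T^\sharp\|_{\ell^1}. \tag{12}$$

*Step 2: bounded noise.* Choose $C$ so that $3\delta_0\|P\|_{\ell^1}\le\kappa/2$. Let $\mathcal R$ be the compact invariant set of pairs with $\sup_t|g(\Phi^tx)-g(\Phi^ty)|\le3\delta_0$. By (12), $|\xi_t|\le\kappa$ on $\mathcal R$. By (8), every invariant measure on $\mathcal R$ with first marginal $\pi$ is supported on the diagonal.

Let $x$ be generic for $\pi$ in backward time, and suppose $(x,y)\in\mathcal R$ with $y\ne x$. By (H3), the orbits are more than $\epsilon_0$ apart at some time $t_0$. Every limit of their backward empirical measures is supported on the diagonal. So there are arbitrarily long intervals before $t_0$ on which they are $\epsilon_0$-close.

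Shift the first separation after each such interval to time $0$, and pass to a limit. We obtain a pair in $\mathcal R$ that is $\epsilon_0$-close at all negative times and at least $\epsilon_0$ apart at time $0$. Lemma 3.2 bounds its signal difference by $\eta$ on $[-r,r]$. This contradicts (9) and proves (i).

*Step 3: Gaussian noise.* Take $Y$ as in (5), and put $s=\delta\|P\|_{\ell^1}$. By (12), $|\xi_0|\le|G|+|G'|+\kappa/2$, where $G,G'$ are centered complex Gaussian variables of variance at most $s^2$. For $s\le1$, the argument of $\phi$ in (8) is therefore at most $Ce^{-c/s^2}$. Hence $\mathrm{mse}\le C'e^{-c'/s^2}$, and this bound is trivial for $s>1$. Enlarging the constant in $\delta_0$ gives (ii). ∎

Some exceptional orbits can be unavoidable in (i). For instance, the two points of a period-two orbit are indistinguishable when $T(-1)=0$.

Part (i) also permits recovery without the equations of motion. Suppose $|N_t|\le\delta_0$, and take any $y_J\in\Lambda$ with $|g(\Phi^ty_J)-Z_t|\le2\delta_0$ for $|t|\le J$. By compactness and (i), $y_J\to x$ as $J\to\infty$. Since $g$ is continuous, such points can be found on any dense noise-free training orbit.

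**Optimality.** Parts (i) and (ii) below quantify the homoclinic argument of Lalley (1999). Part (iii) is a converse in the style of Shannon.

**Theorem 5.4.** *Assume (H), and let $0<\delta\le1$. Each noise below is independent of $X$.*

*(i) If $T$ has summable coefficients, $|T|\le1$, and $N$ is white Gaussian noise of variance $\delta^2$, then $\mathrm{mse}\ge c\exp(-C/\delta^2)$.*

*(ii) For $T=1$, some uncorrelated noise of variance $\delta^2$ gives $\mathrm{mse}\ge c\delta^2$.*

*(iii) If $|T|\le1$, $m(T\ne0)\le w\le1$ and $\delta\ge Ce^{-h_\pi/(4w)}$, then some i.i.d. noise bounded by $\delta$ gives $\mathrm{mse}\ge c$.*

For $T=1$ and white noise, $e^{\mathrm{Cap}}=1+\delta^{-2}$. As bounds in terms of capacity, the two estimates of Theorem 5.2 are therefore optimal up to the factor $1+\mathrm{Cap}$ and the constant $c$, respectively. Part (iii), applied to a trapezoidal band-pass symbol, shows that the order $1/w$ in Theorem 5.3 is optimal.

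*Proof.* Resample a long fixed block of $a$ given the other symbols, and let $X'$ be the resulting orbit. By (H1)–(H3), the pair $(X,X')$ is exchangeable, $\mathbb E\,d(X_0,X_0')^2>0$, and $\Delta_t=f(X_t)-f(X_t')$ satisfies $|\Delta_t|\le C\theta^{|t|}$.

Suppose that, given their variances $v_t$, the $N_t$ are independent centered Gaussians. Reveal these variances and the unordered pair $\{X,X'\}$. Every test between the two equally likely orbits errs with probability at least $ce^{-\varrho^2}$, where $\varrho^2=\sum_t(T(A)\Delta_t)^2/v_t$. Hence

$$\mathrm{mse}\ge c\,\mathbb E\big[d(X_0,X'_0)^2e^{-\varrho^2}\big].$$

For $v_t=\delta^2$, Parseval's identity gives $\varrho^2\le C/\delta^2$, which proves (i). For (ii), take

$$v_t=\frac{1-\theta}{1+\theta}\sum_s\varepsilon_s\theta^{|t-s|},$$

with independent Bernoulli variables $\varepsilon_s$ of mean $\delta^2$. The noise is uncorrelated with variance $\delta^2$, and $\varrho^2\le C$ on the event $\varepsilon_0=1$.

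For (iii), let $N_t=(\delta/K)\gamma_t$, where the $\gamma_t$ are independent standard Gaussians conditioned on $|\gamma_t|\le K$. Fix $K$ so that their differential entropy is at least $\frac12\log(2\pi e)-h_\pi/4$. By (H1), the spectral density of the centered signal is bounded by some $S_*$. The Gaussian maximum-entropy bound and Szegő's limit theorem for Toeplitz determinants give

$$\limsup_n\frac1nI(X;Z_{[1,n]})\le\frac w2\log\Big(1+\frac{K^2S_*}{\delta^2}\Big)+\frac{h_\pi}4\le\frac{h_\pi}2.$$

For every $k$,

$$nH(a_0\mid Z_{[-k,k]})\ge H(a_{[1,n]})-I(X;Z_{[1-k,n+k]}).$$

Letting $n\to\infty$ and then $k\to\infty$ gives $H(a_0\mid Z)\ge h_\pi/2$. The symbol $a_0$ is a fixed finite-valued Borel function of $X_0$. By Lusin's theorem and Fano's inequality, a sufficiently small mse would contradict this bound. ∎

## 6 Discussion

Frequency-localized features of smooth chaos need not be a reduced description of the signal. At sufficiently large finite capacity they determine its whole chaotic part to any prescribed accuracy, wherever the pass band lies. Under (H), in Gaussian noise and at large capacity, every filter performs as well as unfiltered observation of the same capacity, up to a constant factor in the signal-to-noise ratio. For state recovery, this makes (2) a criterion for choosing the symbol that requires no model of the dynamics.

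Several questions remain. Our rates require uniform hyperbolicity and an observable that separates orbits. For sampled flows, including the Duffing oscillator studied by Kostic et al. (2026), we prove only Theorem 4.1, without a rate. The constants come from compactness arguments and are not explicit. We also give no finite-record bound or efficient decoder. Finally, Theorems 5.3 and 5.4 place the critical noise level of a narrow band at $e^{-\Theta(1/w)}$, and we do not know whether the sharp constant in this exponent is the entropy $h_\pi$.
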